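# Entropy and the Exponential Turnpike Property for a Class of Deterministic Meanfield Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask how particles must move inside a diffuse stationary measure for it to be an exponential turnpike. We consider fully actuated deterministic meanfield control problems on a closed manifold of dimension $d$, with a smooth nonlocal interaction and a quadratic control cost. The tracking cost is the squared $H^{-k}$-distance to the volume measure, with $k>d/2+1$ an integer, and this measure is preserved by a smooth drift. For an arbitrary such drift, we prove that an exponential turnpike estimate with rate $\alpha$, uniform over a Wasserstein neighbourhood of initial data, forces the flow and all its nontrivial smooth factors to have entropy at least $\alpha/(4d+8)$. For homogeneous flows on compact quotients of noncompact simple Lie groups with finite centre, we prove that positive entropy is also sufficient. The estimate then holds for all initial measures and terminal costs, and for interactions of any size. When such a flow has zero entropy, the worst-case rate is algebraic.

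**Keywords:** Meanfield Optimal Control, Exponential Turnpike Property, Optimal Transport, Entropy, Lyapunov Exponents, Homogeneous Flows.

**MSC2020 Subject Classification:** 49N80, 49Q22, 37A17, 37A35, 37D25.

## 1 Introduction

An optimal control problem has the exponential turnpike property when its minimizers on $[0,T]$ stay within distance $c(e^{-\alpha t}+e^{-\alpha(T-t)})$ of a steady state, with constants independent of $T$. The classical explanation is that the steady state is a hyperbolic equilibrium of the optimality system [TZ15, TZZ18]. Bonnet-Weill, Colombo, Shishmintsev and Trélat [BCST26] recently brought this viewpoint to deterministic meanfield problems

$$
(\mathcal P_{\mathrm E})\quad
\left\{
\begin{aligned}
&\min_{(\mu,u_{\mathrm E})}\ \int_0^T\!\!\int L\big(\mu(t),x,u_{\mathrm E}(t,x)\big)\,d\mu(t)(x)\,dt+\varphi(\mu(T)),\\
&\ \text{s.t.}\quad \partial_t\mu(t)+\operatorname{div}\big(v(\mu(t),\cdot,u_{\mathrm E}(t,\cdot))\,\mu(t)\big)=0,\qquad \mu(0)=\mu^0 .
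\end{aligned}
\right.
$$

As they observe, a measure can be steady in two different senses.

⋄ Every particle may be at rest, meaning that $v=0$ holds $\mu$-almost everywhere. This is the constraint in their static problem, and it produces an equilibrium of the Lagrangian lift.

⋄ The particles may circulate while their distribution stays fixed, meaning only that $\operatorname{div}(v\mu)=0$. Turnpikes of this kind are left open in [BCST26, Section 5].

A steady state of the second kind carries a dynamical system, namely the measure-preserving flow that its particles follow. We ask: *which flows can run inside a diffuse exponential turnpike?*

We study this question on a closed Riemannian manifold $M$ of dimension $d$, with normalized volume $\bar\mu$, for the data

$$
v(\mu,x,u)=b(x)+\int_M K(x,y)\,d(\mu-\bar\mu)(y)+u,\qquad
L(\mu,x,u)=\tfrac12|u|^2+\tfrac12\|\mu-\bar\mu\|_{H^{-k}}^2. \tag{1.1}
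$$

Here $u\in T_xM$, the drift $b$ is smooth and divergence-free, the kernel $K$ is smooth and of any size, and $k>d/2+1$ is an integer. The tracking term is a standard kernel discrepancy. For every $b$, the pair $(\bar\mu,0)$ is the unique minimizer of the static problem with the divergence constraint. Changing $b$ therefore leaves the turnpike unchanged, and only alters the motion within it.

**Overview of contributions.** Our first contribution is a necessary condition, valid for every problem of the form (1.1). Suppose that an exponential turnpike estimate holds with rate $\alpha$ for $\varphi=0$, uniformly for $\mu^0$ near $\bar\mu$. Theorem 3.2 shows that every ergodic invariant measure of the flow $\Phi_t$ of $b$ has a Lyapunov exponent at least $\alpha/(4d+8)$. In particular, the Kolmogorov–Sinai entropy satisfies

$$
\alpha\le 4(d+2)\,\mathrm h(\Phi_1,\bar\mu).
$$

The same holds for every nontrivial smooth factor of the flow. Within this class, a turnpike whose particles are at rest is thus never exponential in this sense.

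Our second and main contribution is a converse for homogeneous flows on $M=\Gamma\backslash G$, where $G$ is a connected noncompact simple Lie group with finite centre and $\Gamma$ is a cocompact lattice. Theorem 4.1 shows that positive entropy implies the exponential turnpike estimate, with no smallness condition on $\mu^0$, $\varphi$ or $K$. For these flows, *the exponential turnpike property is equivalent to positive entropy*, and the worst-case rate is algebraic otherwise (Corollary 4.2). For instance, take unit-speed particles in a constant magnetic field of strength $\beta$ on a closed hyperbolic surface. The turnpike is then exponential exactly when $|\beta|<1$.

The difficulty is that the running cost does not control $W_2^2(\mu,\bar\mu)$, which is the price of reaching the turnpike in unit time. We instead inject an exponentially small random perturbation at the initial time and let the flow amplify it. Comparing the resulting cost with the optimal one requires an equidistribution estimate for unstable leaves *without loss of derivatives*. We prove it in Proposition 4.5 by a commutator identity.

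**Related works.** The closest work is [BCST26], which treats turnpikes at rest under Riccati-type hypotheses. None of its results is used below. Turnpike estimates for deterministic meanfield problems under dissipativity conditions appear in [GHS24, HZ25]. Exponential turnpikes towards diffuse measures are known for meanfield games with diffusion [CLLP13, CP21], and for one-dimensional first-order games with local couplings [MM22]. For first-order games with smoothing couplings, [Car13] gives algebraic estimates in time average. Long-time convergence of first-order value functions on the torus is proved in [BZ26], without a rate. We know of no earlier result relating the turnpike rate to the entropy of the stationary flow.

Several ideas come from elsewhere. Using chaos to reach a target with tiny controls goes back to [SOGY90], and turnpike estimates are obtained from competitors in [EGPZ22, GHS24]. Equidistribution of expanding horospheres is classical, see [KM96], and is applied to small perturbations of geodesic flows in [ER14]. Gaining decay at high neutral frequencies from non-integrability is familiar for contact Anosov flows [Tsu10]. Our question also has an analogue in enhanced dissipation [CKRZ08, TaZw23], where a drift accelerates a diffusion.

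**Organization of the paper.** Section 2 fixes the setting and collects elementary estimates, whose proofs are in Appendix A. Section 3 proves the necessary condition, Section 4 proves the converse for homogeneous flows, and Section 5 lists open questions.

## 2 Preliminaries

Throughout, $C$ denotes a positive constant that may change from line to line. It may depend on the data and on fixed auxiliary objects, but never on $T$, $\mu^0$ or $\varphi$. All functions are real-valued unless stated otherwise.

**Meanfield optimal control.** An admissible pair for $(\mathcal P_{\mathrm E})$ consists of a narrowly continuous curve $\mu(\cdot)$ in the space $\mathscr P(M)$ of probability measures and a Borel vector field $u_{\mathrm E}\in L^2(d\mu(t)\,dt)$. They must satisfy the initial condition and solve the continuity equation in the sense of distributions. The following assumptions are always in force.

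**Hypotheses (H).**

(i) $M$ is a closed connected Riemannian manifold of dimension $d\ge1$, with normalized volume $\bar\mu$. The vector field $b$ is smooth, and its flow $\Phi_t$ preserves $\bar\mu$.

(ii) The maps $v$ and $L$ are given by (1.1), where $(x,y)\mapsto K(x,y)\in T_xM$ is smooth and $k>d/2+1$ is an integer.

(iii) The terminal cost $\varphi:\mathscr P(M)\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and not identically $+\infty$.

Item (iii) allows in particular for a prescribed terminal measure.

**Definition 2.1** (Local exponential turnpike property). The *local exponential turnpike property* holds with rate $\alpha>0$ if there exist $c,\varepsilon>0$ as follows. For $\varphi=0$, every $T\ge2$ and every $\mu^0$ with $W_2(\mu^0,\bar\mu)\le\varepsilon$, each optimal pair satisfies

$$
W_2(\mu^*(t),\bar\mu)\le c\big(e^{-\alpha t}+e^{-\alpha(T-t)}\big)\qquad\text{for all }t\in[0,T]. \tag{2.1}
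$$

**Remark 2.2** (On the two static problems). Definition 2.1 is the state part of the estimate in [BCST26, Theorem 4.8], for a vanishing terminal cost. For the data (1.1), the static problem with constraint $v=0$ has a positive value unless $b\equiv0$. Indeed, after eliminating $u$, its cost is continuous on the compact set $\mathscr P(M)$, and it vanishes only if $\mu=\bar\mu$ and $b\equiv0$. The static problem with the divergence constraint has value zero.

**Sobolev norms and Wasserstein distances.** We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(M,\bar\mu)$ and set $\|f\|_j:=\|(1-\Delta)^{j/2}f\|_{L^2}$. The norm in (1.1) is the dual norm $\|\cdot\|_{-k}$ of $\|\cdot\|_k$. For $\mu,\nu\in\mathscr P(M)$,

$$
\|\mu-\nu\|_{-k}\le CW_1(\mu,\nu)\le CW_2(\mu,\nu),\qquad W_2^2(\mu,\nu)\le C\|\mu-\nu\|_{-k}^{1/k}. \tag{2.2}
$$

The first bound follows from $H^k\subset C^1$. For the last one, mollifying Lipschitz test functions in charts gives $W_1\le C(\delta+\delta^{1-k}\|\mu-\nu\|_{-k})$ for $\delta\in(0,1]$. One then optimizes in $\delta$ and uses $W_2^2\le\operatorname{diam}(M)\,W_1$.

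We denote the interaction by $w(\mu,x):=\int K(x,y)\,d(\mu-\bar\mu)(y)$. Since $K$ is smooth,

$$
\|w(\mu,\cdot)\|_{C^1}\le C\|\mu-\bar\mu\|_{-k}. \tag{2.3}
$$

**Lagrangian formulation.** A *process* is a random absolutely continuous curve $X(\cdot)$ in $M$ with $\mathbb E\int|\dot X|^2dt<\infty$, on a probability space that may be enlarged. Let $\mu(t)$ be the law of $X(t)$. We define the *slip*, the *control* and the *running cost* of $X$ by

$$
z:=\dot X-b(X),\qquad u_{\mathrm L}:=z-w(\mu(t),X),\qquad
\ell_X(t):=\tfrac12\mathbb E|u_{\mathrm L}(t)|^2+\tfrac12\|\mu(t)-\bar\mu\|_{-k}^2 .
$$

By (2.3),

$$
C^{-1}\ell_X(t)\le \mathbb E|z(t)|^2+\|\mu(t)-\bar\mu\|_{-k}^2\le C\,\ell_X(t). \tag{2.4}
$$

Two processes whose laws agree at a junction time can be concatenated, by the gluing lemma.

Apply the superposition principle [AGS08, Theorem 8.2.1] after embedding $M$ in a Euclidean space. It represents each admissible pair by a process with the same marginals and with $u_{\mathrm L}(t)=u_{\mathrm E}(t,X(t))$. Conversely, a process yields an admissible pair through $u_{\mathrm E}(t,x):=\mathbb E[u_{\mathrm L}(t)\,|\,X(t)=x]$, whose cost is no larger by Jensen's inequality. See [CLOS22] for a general account of this correspondence.

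We call a process on $[0,T]$ *minimal* if it minimizes $\int_0^T\ell_X\,dt$ among processes with the same initial and final laws. Whatever $\varphi$ is, every optimal pair is represented by a minimal process.

Optimal pairs exist by the direct method. The laws of processes with bounded cost are tight in $C^0([0,T],M)$. Along a convergent sequence, the fields $w(\mu(t),\cdot)$ converge uniformly, so the cost is lower semicontinuous.

**Proposition 2.3** (Elementary estimates). *Let $T\ge2$. For a process $X$ on $[0,T]$, set $\mathcal R(s):=\int_s^{T-s}\ell_X(t)\,dt$.*

*(a) Any $\nu_0,\nu_1\in\mathscr P(M)$ are joined in unit time by a process of cost at most $C\big(W_2^2(\nu_0,\bar\mu)+W_2^2(\nu_1,\bar\mu)\big)$.*

*(b) Every process satisfies $W_2(\mu(t),\bar\mu)\le C\,\mathcal R(s_t)^{1/(4k)}$ for $t\in[0,T]$, where $s_t:=\min\{t,T-t,T/2-1\}$.*

*(c) Every minimal process satisfies $\mathcal R(0)\le C$ and, with $\theta:=1/(4k(2k-1))$,*

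$$
W_2(\mu(t),\bar\mu)\le C\big(1+\min\{t,T-t\}\big)^{-\theta}.
$$

*Proof.* See Appendix A. ∎

**Homogeneous flows.** The next assumptions are used only in Section 4.

**Hypotheses (G).**

(i) $M=\Gamma\backslash G$, where $G$ is a connected noncompact simple Lie group with finite centre and $\Gamma$ is a cocompact lattice. The metric of $M$ comes from a left-invariant metric on $G$.

(ii) The flow is $\Phi_t(x)=xa_t$, where $a_t:=\exp(tB)$ for some $B$ in the Lie algebra $\mathfrak g$ of $G$.

We identify elements of $\mathfrak g$ with the vector fields they induce on $M$, and each tangent space with $\mathfrak g$. Right translations preserve $\bar\mu$. Hence $\pi(g)f(x):=f(xg)$ is a representation by isometries of $L^2$, each $Y\in\mathfrak g$ is skew-symmetric, and

$$
Y\pi(g)=\pi(g)\,\mathrm{Ad}(g^{-1})Y. \tag{2.5}
$$

For $Y$ in a bounded subset of $\mathfrak g$, we also have

$$
\|\pi(\exp Y)f\|_k\le(1+C|Y|)\|f\|_k,\qquad \|\pi(\exp Y)f-f\|_k\le C|Y|\,\|f\|_{k+1}. \tag{2.6}
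$$

Indeed, $f_r:=\pi(\exp rY)f$ satisfies $\frac{d}{dr}\|f_r\|_k^2=\langle[(1-\Delta)^k,Y]f_r,f_r\rangle\le C|Y|\|f_r\|_k^2$, because the commutator has order at most $2k$. This gives the first bound. The second follows by integrating $\partial_rf_r=\pi(\exp rY)Yf$.

We use the following standard consequence of the spectral gap of $L^2(\Gamma\backslash G)$, see [KS94, Section 3] and [KM96, Section 2.4].

**Theorem 2.4** (Decay of correlations). *Under (G)-(i), there are $\kappa_0\in(0,1)$ and an integer $q\ge1$ such that*

$$
|\langle\pi(g)f,f\rangle|\le C\|\mathrm{Ad}(g)\|^{-\kappa_0}\|f\|_q^2
$$

*for every $g\in G$ and every $f\in C^\infty(M)$ with zero mean.*

## 3 Necessary conditions for the exponential turnpike property

In this section, the manifold and the drift are arbitrary, subject to Hypotheses (H).

**Definition 3.1** (Smooth factors). A *nontrivial smooth factor* of $\Phi_t$ is the flow $\Phi'_t$ of a smooth vector field $b'$ on a closed connected Riemannian manifold $M'$ of dimension $d'\ge1$, together with a smooth surjective submersion $p:M\to M'$ such that $p\circ\Phi_t=\Phi'_t\circ p$. The choice $p=\mathrm{Id}$ is allowed.

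The measure $\bar\mu':=p_\sharp\bar\mu$ is invariant and has a smooth positive density. The top Lyapunov exponent of an ergodic invariant probability measure $\nu$ on $M'$ is

$$
\lambda(\nu):=\lim_{t\to\infty}\frac1t\int\log\|D\Phi_t'\|\,d\nu=\inf_{t>0}\frac1t\int\log\|D\Phi_t'\|\,d\nu .
$$

It is nonnegative, since the Jacobian of $\Phi'_t$ is bounded below uniformly in $t$.

**Theorem 3.2** (Entropy bounds the turnpike rate). *Assume (H), and suppose that the local exponential turnpike property holds with rate $\alpha$. Then for every nontrivial smooth factor and each of its ergodic invariant probability measures $\nu$,*

$$
\lambda(\nu)\ge\frac{\alpha}{4(d+2)},\qquad\text{and consequently}\qquad \mathrm h(\Phi'_1,\bar\mu')\ge\frac{\alpha}{4(d+2)} .
$$

**Remark 3.3** (Some excluded drifts). The property fails for $b=0$, for isometric flows, and for any flow having one periodic orbit whose multipliers all have modulus one. It also fails for the constant-time suspension of a hyperbolic toral automorphism, which has a circle rotation as a factor. For general flows, positive entropy is therefore not sufficient.

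The proof rests on a lower bound that involves a single orbit. For $y\in M'$, set

$$
\Lambda_T(y):=\sup_{0\le s\le t\le T}\big\|D\Phi'_{t-s}(\Phi'_s(y))\big\|\ge1 .
$$

**Proposition 3.4** (Persistence of a small cluster). *Assume (H), let $\varphi=0$, and fix a nontrivial smooth factor. For each $y\in M'$ and $T\ge2$, there is $\mu^0\in\mathscr P(M)$ with $\|\mu^0-\bar\mu\|_{-k}\le C/T$ such that every optimal pair satisfies*

$$
W_2(\mu^*(t),\bar\mu)\ge C^{-1}\big(T\Lambda_T(y)^2\big)^{-(d+2)}\qquad\text{for all }t\in[0,T].
$$

*The constant $C$ does not depend on $y$.*

*Proof.* Write $\Lambda:=\Lambda_T(y)$ and $y_t:=\Phi'_t(y)$, and let $\mathsf d$ be the distance on $M'$. We collapse a small ball onto $y$, and show that dispersing it again costs more than leaving it in place.

*Step 1 – A tube around the orbit.* We claim that there are $c_1>0$ and $C_1\ge1$ such that every absolutely continuous curve $\gamma$ in $M'$ satisfies

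$$
\delta:=\mathsf d(\gamma(0),y)+\int_0^T|\dot\gamma-b'(\gamma)|\,dt\le\frac{c_1}{T\Lambda^2}
\quad\Longrightarrow\quad
\sup_{t\le T}\mathsf d(\gamma(t),y_t)\le C_1\Lambda\delta. \tag{3.1}
$$

While $\mathsf d(\gamma(t),y_t)$ is less than half the injectivity radius, set $\xi(t):=\exp_{y_t}^{-1}\gamma(t)$. This vector solves the variational equation along $y_t$, with a source bounded by $C(|\xi|^2+|\dot\gamma-b'(\gamma)|)$. The propagators of that equation have norm at most $\Lambda$, so Duhamel's formula gives

$$
|\xi(t)|\le C_0\Lambda\Big(\delta+\int_0^t|\xi(s)|^2ds\Big)
$$

for some $C_0\ge1$. If $|\xi|\le2C_0\Lambda\delta$ on $[0,t]$, then the integral is at most $4C_0^2c_1\delta$, which is at most $\delta/2$ for small $c_1$. A continuity argument proves (3.1) with $C_1=2C_0$.

*Step 2 – Construction of the initial measure.* Let $c_2\in(0,\min\{1,c_1\}]$ be a constant to be fixed below, and set

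$$
\eta:=c_2(T\Lambda^2)^{-2},\qquad m:=\bar\mu'(B(y,\eta)),\qquad \nu^0:=\bar\mu'|_{M'\setminus B(y,\eta)}+m\,\delta_y .
$$

Note that $C^{-1}\eta^{d'}\le m\le C\eta^{d'}$. Applying (3.1) to the orbits issued from $B(y,\eta)$ gives

$$
W_1\big((\Phi'_t)_\sharp\nu^0,\bar\mu'\big)\le C_1\Lambda\eta m\qquad\text{for }t\in[0,T]. \tag{3.2}
$$

Since $p$ is a smooth fibre bundle, $\bar\mu$ has a smooth disintegration $(\bar\mu_{y'})_{y'\in M'}$ along its fibres. The fibre average $Qf(y'):=\int f\,d\bar\mu_{y'}$ satisfies $\|Qf\|_{C^1}\le C\|f\|_{C^1}\le C\|f\|_k$. By invariance of $\bar\mu$, the identity $Q(f\circ\Phi_t)=(Qf)\circ\Phi'_t$ holds almost everywhere, and hence everywhere by continuity.

Define $\mu^0:=\int\bar\mu_{y'}\,d\nu^0(y')$. Then $p_\sharp\mu^0=\nu^0$ and

$$
\int f\,d\big((\Phi_t)_\sharp\mu^0-\bar\mu\big)=\int Qf\,d\big((\Phi'_t)_\sharp\nu^0-\bar\mu'\big).
$$

Thus $\|(\Phi_t)_\sharp\mu^0-\bar\mu\|_{-k}\le C\Lambda\eta m$ by (3.2). At $t=0$, this gives the required bound on $\mu^0$. By (2.4), the process with zero slip issued from $\mu^0$ costs at most $CT\Lambda^2\eta^2m^2$, and the optimal cost is no larger.

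*Step 3 – Half of the cluster stays together.* Let $X$ represent an optimal pair, and set $X':=p(X)$. By (2.4) and the Cauchy–Schwarz inequality,

$$
\mathbb E\Big[\Big(\int_0^T|\dot X'-b'(X')|\,dt\Big)^2\Big]\le CT^2\Lambda^2\eta^2m^2 .
$$

The event $\{X'(0)=y\}$ has probability $m$. By Markov's inequality, it contains an event of probability at least $m/2$ on which

$$
\int_0^T|\dot X'-b'(X')|\,dt\le CT\Lambda\eta\sqrt m\le C_2\sqrt{c_2}\,\frac{\eta}{\Lambda}.
$$

Here we used $m\le C\eta$, and $C_2$ does not depend on $c_2$.

Choose $\vartheta\in(0,1/2)$, independently of $\eta$, so that every ball of radius $2\vartheta\eta$ has $\bar\mu'$-mass at most $m/4$. Then choose $c_2$ so that $C_1C_2\sqrt{c_2}\le\vartheta$. On the above event, (3.1) applies and gives $\mathsf d(X'(t),y_t)\le\vartheta\eta$ for all $t\in[0,T]$.

Any coupling of $p_\sharp\mu^*(t)$ with $\bar\mu'$ must therefore move a mass of at least $m/4$ over a distance of at least $\vartheta\eta$. Since $p$ is Lipschitz,

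$$
W_2^2(\mu^*(t),\bar\mu)\ge C^{-1}m\eta^2\ge C^{-1}\eta^{d+2},
$$

which is the claim. ∎

*Proof of Theorem 3.2.* By (2.2), the measure $\mu^0$ of Proposition 3.4 lies in the neighbourhood of Definition 2.1 when $T$ is large. Comparing the upper and lower bounds at $t=T/2$ yields

$$
\liminf_{T\to\infty}\frac1T\log\Lambda_T(y)\ge\frac{\alpha}{4(d+2)}\qquad\text{for every }y\in M'. \tag{3.3}
$$

Set $\psi_t:=\log\|D\Phi'_t\|$ and fix $\tau>0$. Cut $[s,t]$ into intervals of length $\tau$ and two shorter end intervals. Using subadditivity and averaging over the position of the grid, we obtain

$$
\psi_{t-s}(\Phi'_s(y))\le\frac1\tau\int_s^t\psi_\tau(\Phi'_r(y))\,dr+C\tau .
$$

By Birkhoff's theorem, for $\nu$-almost every $y$ the integral equals $(t-s)\int\psi_\tau\,d\nu+o(T)$, uniformly in $0\le s\le t\le T$. Since $\int\psi_\tau\,d\nu\ge0$, it follows that

$$
\limsup_{T\to\infty}\frac1T\log\Lambda_T(y)\le\frac1\tau\int\psi_\tau\,d\nu .
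$$

Combining this with (3.3) and letting $\tau\to\infty$ proves the bound on $\lambda(\nu)$.

By ergodic decomposition, the top exponent satisfies the same bound $\bar\mu'$-almost everywhere. Pesin's formula [Pes77] states that the entropy of a smooth invariant measure of a $C^2$ diffeomorphism is the integral of the sum of its positive exponents. The entropy bound follows. ∎

## 4 Exponential turnpike theorems for homogeneous flows

In this section, we prove that the necessary condition of Section 3 is sufficient under Hypotheses (G).

**Theorem 4.1** (Global exponential turnpike). *Assume (H) and (G), and suppose that $\operatorname{ad}B$ has an eigenvalue with nonzero real part. Then there exist $c,\alpha>0$, independent of $T\ge2$, $\mu^0\in\mathscr P(M)$ and $\varphi$, such that every optimal pair of $(\mathcal P_{\mathrm E})$ satisfies*

$$
W_2(\mu^*(t),\bar\mu)\le c\big(e^{-\alpha t}+e^{-\alpha(T-t)}\big),\qquad
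\int_s^{T-s}\|u^*_{\mathrm E}(r)\|^2_{L^2_{\mu^*(r)}}dr\le c\,e^{-\alpha s} \tag{4.1}
$$

*for all $t\in[0,T]$ and $s\in[0,T/2]$.*

**Corollary 4.2** (Entropy dichotomy). *Under (H) and (G), the following are equivalent.*

*(a) The local exponential turnpike property holds with some rate.*

*(b) The entropy $\mathrm h(\Phi_1,\bar\mu)$ is positive.*

*(c) The operator $\operatorname{ad}B$ has an eigenvalue with nonzero real part.*

*(d) The conclusion of Theorem 4.1 holds.*

*If these conditions fail, then for $\varphi=0$ and all $T\ge2$,*

$$
C^{-1}T^{-(2d+1)(d+2)}\le\sup W_2\big(\mu^*(T/2),\bar\mu\big)\le CT^{-1/(4k(2k-1))},
$$

*where the supremum runs over all initial measures and optimal pairs.*

*Proof.* Theorem 3.2 gives (a)⇒(b). In the left-invariant frame, $D\Phi_t=e^{-t\operatorname{ad}B}$, so Pesin's formula gives (b)⇒(c). Theorem 4.1 is (c)⇒(d), and (d)⇒(a) is immediate. If (c) fails, then $\Lambda_T\le CT^d$ for $p=\mathrm{Id}$. The two bounds then follow from Propositions 3.4 and 2.3-(c). ∎

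**Remark 4.3** (A threshold for magnetic flows). Let $G=\mathrm{PSL}_2(\mathbb R)$ and let $\Gamma$ be torsion-free, so that $M$ is the unit tangent bundle of a closed hyperbolic surface. The orbits of

$$
B=\frac12\begin{pmatrix}1&\beta\\-\beta&-1\end{pmatrix}
$$

project onto unit-speed curves of constant geodesic curvature $|\beta|$. The eigenvalues of $\operatorname{ad}B$ are $0$ and $\pm\sqrt{1-\beta^2}$. The turnpike is thus exponential if and only if $|\beta|<1$, in which case every admissible rate satisfies $\alpha\le20\sqrt{1-\beta^2}$. At $|\beta|=1$ the flow is conjugate to a horocycle flow. It is mixing, yet the worst-case rate is algebraic.

**Remark 4.4** (On the role of the control). Theorem 4.1 does not just express mixing of the free flow. It covers Dirac masses and measures carried by periodic orbits, which never equidistribute without control. Nor is there a Lagrangian equilibrium around which to linearize, since particles on the turnpike keep moving at speed $|B|$.

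### 4.1 Equidistribution without loss of derivatives

From now on, the assumptions of Theorem 4.1 hold. For $\lambda\in\mathbb R$, let $\mathfrak g_\lambda\subset\mathfrak g$ be the spectral subspace of $-\operatorname{ad}B$ associated with the eigenvalues of real part $\lambda$. Then $[\mathfrak g_\lambda,\mathfrak g_{\lambda'}]\subset\mathfrak g_{\lambda+\lambda'}$, and

$$
\mathfrak g=\mathfrak n\oplus\mathfrak g_0\oplus\mathfrak n^-,\qquad \mathfrak n:=\bigoplus_{\lambda>0}\mathfrak g_\lambda,\qquad \mathfrak n^-:=\bigoplus_{\lambda<0}\mathfrak g_\lambda .
$$

These are the unstable, neutral and stable directions. Both $\mathfrak n$ and $\mathfrak n^-$ are nonzero, since $\operatorname{ad}B$ has zero trace. There is $\lambda_0>0$ such that, for $\tau\ge0$,

$$
\|\mathrm{Ad}(a_\tau)|_{\mathfrak n}\|+\|\mathrm{Ad}(a_{-\tau})|_{\mathfrak n^-}\|\le Ce^{-\lambda_0\tau},\qquad
\|\mathrm{Ad}(a_{-\tau})|_{\mathfrak g_0}\|\le C(1+\tau)^d. \tag{4.2}
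$$

By the Jacobi identity, $\mathfrak n+\mathfrak n^-+\sum_{\lambda>0}[\mathfrak g_\lambda,\mathfrak g_{-\lambda}]$ is a nonzero ideal. As $\mathfrak g$ is simple, we get

$$
\mathfrak g_0=\sum_{\lambda>0}[\mathfrak g_\lambda,\mathfrak g_{-\lambda}]. \tag{4.3}
$$

The group $N:=\exp\mathfrak n$ is simply connected and nilpotent, so its Haar measure is bi-invariant. For $\rho\in C_c^\infty(N)$, define

$$
\pi(\rho):=\int_N\rho(n)\pi(n)\,dn,\qquad S_\tau:=\pi(\rho)\pi(a_\tau).
$$

Thus $S_\tau f(x)=\int_N\rho(n)f(xna_\tau)\,dn$ averages $f$ over an expanded piece of unstable leaf. Integration by parts on $N$ gives

$$
\pi(\rho)U=-\pi(U\rho)\qquad\text{for }U\in\mathfrak n. \tag{4.4}
$$

**Proposition 4.5** (Decay in a fixed Sobolev space). *There is $\kappa>0$ such that, for each $\rho\in C^\infty_c(N)$,*

$$
\|S_\tau f\|_k\le C_\rho\, e^{-\kappa\tau}\|f\|_k
$$

*for all $\tau\ge0$ and all $f\in H^k(M)$ with zero mean.*

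The norm is the same on both sides, and this is what the turnpike argument needs. Unstable derivatives are absorbed by (4.4), and stable ones are contracted. The difficulty lies in the neutral derivatives of top order, for which Theorem 2.4 would require additional regularity. The next lemma deals with them.

**Lemma 4.6** (Decorrelation of neutral derivatives). *Let $\lambda>0$, $U\in\mathfrak g_\lambda$, $V\in\mathfrak g_{-\lambda}$ and $Z:=[U,V]$, and write $\pi_r:=\pi(\exp rU)$. For $\psi\in C^\infty(M)$, set*

$$
[\psi]:=\|\psi\|_0+\max_{Y\in\mathfrak n,\ |Y|\le1}\|Y\psi\|_0 .
$$

*Then for every $r\in\mathbb R$,*

$$
(1+|r|)\,\big|\langle\pi_rZ\psi,Z\psi\rangle\big|\le C\|\psi\|_1\Big(\|\psi\|_1+(1+|r|)^d[\psi]\Big).
$$

*Proof.* Expanding $e^{-r\operatorname{ad}U}$ in (2.5) gives

$$
V\pi_r=\pi_r\big(V-rZ+Y_1(r)\big),\qquad Z\pi_r=\pi_r\big(Z+Y_2(r)\big),
$$

where $Y_1,Y_2$ are $\mathfrak n$-valued polynomials of degree at most $d$. By skew-symmetry,

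$$
\langle V\pi_r\psi,Z\psi\rangle-\langle Z\pi_r\psi,V\psi\rangle=\langle\pi_r\psi,[Z,V]\psi\rangle .
$$

Substituting the first two identities into this one, we find

$$
\begin{aligned}
r\langle\pi_rZ\psi,Z\psi\rangle
={}&\langle\pi_rV\psi,Z\psi\rangle-\langle\pi_rZ\psi,V\psi\rangle-\langle\pi_r\psi,[Z,V]\psi\rangle\\
&+\langle\pi_rY_1(r)\psi,Z\psi\rangle-\langle\pi_rY_2(r)\psi,V\psi\rangle .
\end{aligned}
$$

Since $\pi_r$ is an isometry of $L^2$, the first three terms are bounded by $C\|\psi\|_1^2$, and the last two by $C(1+|r|)^d[\psi]\|\psi\|_1$. Adding the bound $|\langle\pi_rZ\psi,Z\psi\rangle|\le C\|\psi\|_1^2$ finishes the proof. ∎

*Proof of Proposition 4.5.* By density, we may assume that $f$ is smooth. Constants may depend on $\rho$. In Steps 1 to 3, we prove that for some $\kappa_1\in(0,\lambda_0)$ independent of $\rho$,

$$
\|S_\tau f\|_0\le Ce^{-\kappa_1\tau}\|f\|_1,\qquad \|S_\tau Zf\|_0\le Ce^{-\kappa_1\tau}|Z|\,\|f\|_1 \tag{4.5}
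$$

for all $f$ with zero mean and all $Z\in\mathfrak g_0$. The second bound then holds for arbitrary $f$, since $Z$ annihilates constants. Step 4 deduces the proposition.

By (4.3) and linearity, it suffices to prove (4.5) for a fixed $Z=[U,V]$ as in Lemma 4.6, with $U\ne0$. We normalize $\|f\|_1=1$.

*Step 1 – Almost invariance.* For $Y\in\mathfrak n$, we have $S_\tau Y=\pi(\rho)\big(\mathrm{Ad}(a_\tau)Y\big)\pi(a_\tau)$. By (4.2) and (4.4), this operator has norm at most $Ce^{-\lambda_0\tau}|Y|$ on $L^2$. Integrating along $\exp(rY)$ gives

$$
\big\|S_\tau\big(\pi(\exp Y)-\mathrm{Id}\big)\big\|_{L^2\to L^2}\le Ce^{-\lambda_0\tau}|Y|. \tag{4.6}
$$

For $R\ge1$, let $A_R:=\frac1R\int_0^R\pi_r\,dr$. Every $\chi\in L^2$ then satisfies

$$
\|S_\tau\chi\|_0\le C\|A_R\chi\|_0+CRe^{-\lambda_0\tau}\|\chi\|_0,\qquad
\|A_R\chi\|_0^2\le\frac1R\int_{-R}^R|\langle\pi_r\chi,\chi\rangle|\,dr. \tag{4.7}
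$$

*Step 2 – Low frequencies.* Given $\omega\ge1$, write $f=f_1+f_2$, where $f_1$ is the projection of $f$ onto the eigenspaces of $1-\Delta$ with eigenvalue at most $\omega^2$. Then

$$
\|f_1\|_{q+1}\le\omega^q,\qquad \|f_2\|_1\le1,\qquad \|f_2\|_0\le\omega^{-1}.
$$

Both $f_1$ and $Zf_1$ have zero mean. Moreover $\|\mathrm{Ad}(\exp rU)\|\ge C^{-1}(1+|r|)$, because $\mathrm{Ad}(\exp rU)$ is a nonconstant polynomial in $r$ that never vanishes. Theorem 2.4 and (4.7), with $R=e^{\lambda_0\tau/2}$, yield

$$
\|S_\tau f_1\|_0+\|S_\tau Zf_1\|_0\le C\omega^qe^{-\kappa_0\lambda_0\tau/4}. \tag{4.8}
$$

*Step 3 – High frequencies.* Clearly $\|S_\tau f_2\|_0\le C/\omega$. To estimate $S_\tau Zf_2$, fix a probability density $\rho_0\in C_c^\infty(N)$ and set $\psi:=\pi(\rho_0)f_2$. Then $\|\psi\|_1\le C$, and $[\psi]\le C/\omega$ by (4.4).

Since $\mathrm{Ad}(n^{-1})Z-Z\in\mathfrak n$ for $n\in N$, formulas (2.5) and (4.4) give $\|Z\psi-\pi(\rho_0)Zf_2\|_0\le C/\omega$. Together with (4.6), this shows that

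$$
\|S_\tau Zf_2\|_0\le\|S_\tau Z\psi\|_0+C\omega^{-1}+Ce^{-\lambda_0\tau}.
$$

Now take $R=\omega^{1/d}$. For $|r|\le R$, Lemma 4.6 gives $|\langle\pi_rZ\psi,Z\psi\rangle|\le C/(1+|r|)$. Hence

$$
\|A_RZ\psi\|_0^2\le C\,\frac{\log(1+R)}{R}\le CR^{-1/2},
$$

and (4.7) implies

$$
\|S_\tau f_2\|_0+\|S_\tau Zf_2\|_0\le C\big(\omega^{-1/(4d)}+\omega^{1/d}e^{-\lambda_0\tau}\big). \tag{4.9}
$$

Choosing $\omega=e^{\kappa_0\lambda_0\tau/(8q)}$ in (4.8) and (4.9) proves (4.5), with $\kappa_1=\kappa_0\lambda_0/(32qd)$.

*Step 4 – Higher derivatives.* The norm $\|\cdot\|_k$ is equivalent to the sum of the $L^2$-norms of all derivatives of order at most $k$ along a basis of $\mathfrak g$. Let $(E_i)$ be the union of a basis of $\mathfrak g_0$ and a basis of $\mathfrak n^-$.

For $Y\in\mathfrak g$, expand $\mathrm{Ad}(n^{-1})Y$ in (2.5) and remove its $\mathfrak n$-component with (4.4). This gives

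$$
Y\pi(\rho)=\pi(\rho')+\sum_i\pi(\rho_i)E_i,\qquad\text{with }\rho',\rho_i\in C_c^\infty(N).
$$

By iteration, each derivative of $S_\tau f$ of order at most $k$ is a finite sum of terms

$$
\pi(\tilde\rho)\pi(a_\tau)E^\tau_{i_1}\cdots E^\tau_{i_j}f,\qquad E_i^\tau:=\mathrm{Ad}(a_{-\tau})E_i,\qquad 0\le j\le k,
$$

where the functions $\tilde\rho\in C_c^\infty(N)$ do not depend on $\tau$. There are three cases.

- If $j=0$, we use the first bound of (4.5).
- If $E_{i_1}\in\mathfrak g_0$, we apply the second bound of (4.5) to $E^\tau_{i_2}\cdots E^\tau_{i_j}f$.
- If $E_{i_1}\in\mathfrak n^-$, we use $|E_{i_1}^\tau|\le Ce^{-\lambda_0\tau}$.

By (4.2), the $L^2$-norm of the term is in each case at most $C(1+\tau)^{dk}e^{-\kappa_1\tau}\|f\|_k$. The proposition follows with $\kappa=\kappa_1/2$. ∎

### 4.2 Proof of the turnpike estimate

The next lemma modifies an arbitrary process so that it relaxes to $\bar\mu$ after a prescribed time $s$. Up to an exponentially small term, the extra cost is bounded by the running cost near that time.

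**Lemma 4.7** (Releasing a process along unstable leaves). *Let $X$ be a process on $[0,s]$, with $s\ge1$ and marginals $\mu(t)$. There is a random curve $\hat X$ on $[0,+\infty)$, which is a process on every bounded interval, such that $\hat X(0)=X(0)$ and*

$$
\int_0^s\ell_{\hat X}\,dt\le\int_0^s\big(1+Ce^{-\lambda_0(s-t)}\big)\ell_X(t)\,dt+Ce^{-\lambda_0s}. \tag{4.10}
$$

*For $t\ge s$ its slip vanishes, and its marginals satisfy*

$$
\|\hat\mu(t)-\bar\mu\|_{-k}\le Ce^{-\kappa(t-s)}\|\mu(s)-\bar\mu\|_{-k}. \tag{4.11}
$$

*The constant $C$ does not depend on $X$ or $s$.*

*Proof.* Fix a probability density $\rho\in C_c^\infty(N)$. Let $U$ be a bounded $\mathfrak n$-valued random variable, independent of $X$, such that $\exp U$ has density $\rho$. For $t\in[0,s]$, set

$$
U_t:=\min\{t,1\}\,\mathrm{Ad}(a_{s-t})U,\qquad g_t:=\exp U_t,\qquad \hat X(t):=X(t)g_t .
$$

For $t\ge s$, set $\hat X(t):=X(s)\exp(U)a_{t-s}$.

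The slip vanishes after time $s$. For $f$ with zero mean, $S_{t-s}f$ also has zero mean, and so

$$
\int f\,d(\hat\mu(t)-\bar\mu)=\int S_{t-s}f\,d(\mu(s)-\bar\mu).
$$

Thus (4.11) follows from Proposition 4.5.

Now let $t\le s$ and write $\varepsilon_t:=e^{-\lambda_0(s-t)}$, so that $|U_t|\le C\varepsilon_t$ by (4.2). The slip of $\hat X$ is

$$
\hat z=\mathrm{Ad}(g_t^{-1})z+\zeta_t,\qquad \zeta_t:=g_t^{-1}\dot g_t+\mathrm{Ad}(g_t^{-1})B-B .
$$

For $t>1$ we have $g_t=a_{s-t}\exp(U)a_{t-s}$, and differentiating gives $\zeta_t=0$. For $t<1$ we have $|U_t|+|\dot U_t|\le C\varepsilon_t$, and hence $|\zeta_t|\le C\varepsilon_t$.

By independence, and because right translations preserve $\bar\mu$,

$$
\int f\,d(\hat\mu(t)-\bar\mu)=\mathbb E\int\pi(g_t)f\,d(\mu(t)-\bar\mu).
$$

The first bound of (2.6) therefore gives

$$
\|\hat\mu(t)-\bar\mu\|_{-k}\le(1+C\varepsilon_t)\|\mu(t)-\bar\mu\|_{-k}.
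$$

The second bound of (2.6), applied to the components of $K(x,\cdot)$ and combined with (2.3), gives

$$
\big|w(\hat\mu(t),\hat X(t))-w(\mu(t),X(t))\big|\le C\varepsilon_t\|\mu(t)-\bar\mu\|_{-k}.
$$

The two controls consequently satisfy

$$
|\hat u_{\mathrm L}-u_{\mathrm L}|\le C\varepsilon_t\big(|z|+\|\mu(t)-\bar\mu\|_{-k}+\mathbf 1_{\{t<1\}}\big).
$$

With (2.4) and Young's inequality, we obtain

$$
\ell_{\hat X}(t)\le(1+C\varepsilon_t)\,\ell_X(t)+C\varepsilon_t\mathbf 1_{\{t<1\}}.
$$

Integrating over $[0,s]$ proves (4.10). ∎

*Proof of Theorem 4.1.* Let $X$ be a minimal process representing the optimal pair. By Proposition 2.3-(c), we may assume $T\ge4$. Set

$$
\mathcal E(t):=\ell_X(t)+\ell_X(T-t),\qquad\text{so that}\qquad \mathcal R(s)=\int_s^{T/2}\mathcal E(t)\,dt .
$$

*Step 1 – A two-sided competitor.* The reversed process $X(T-\cdot)$ has running cost $\ell_X(T-\cdot)$ for the data $(-B,-K)$. These data also satisfy the assumptions of the theorem. We choose $\lambda_0$ and $\kappa$ so that Lemma 4.7 holds in both time directions.

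Fix $s\in[1,T/4]$. On $[0,(T-1)/2]$, take the process that Lemma 4.7 associates with $X|_{[0,s]}$. On $[(T+1)/2,T]$, use the same construction in reversed time.

Since $T/2-s\ge s$, estimate (4.11) shows that the laws at the times $(T\pm1)/2$ are within $Ce^{-\kappa s}$ of $\bar\mu$ in $H^{-k}$. By (2.2) and Proposition 2.3-(a), they can be joined on the remaining unit interval at a cost of at most $Ce^{-\kappa s/k}$.

By (2.4) and (4.11), the combined cost on $[s,(T-1)/2]$ and $[(T+1)/2,T-s]$ is at most

$$
C\big(\|\mu(s)-\bar\mu\|_{-k}^2+\|\mu(T-s)-\bar\mu\|_{-k}^2\big)\le C\mathcal E(s).
$$

The concatenated process has the same initial and final laws as $X$. We use minimality and (4.10), and cancel the cost of $X$ on $[0,s]\cup[T-s,T]$. With $\kappa_2:=\min\{\lambda_0,\kappa/k\}$, this gives

$$
\mathcal R(s)\le C\Big(\mathcal E(s)+\int_0^se^{-\lambda_0(s-t)}\mathcal E(t)\,dt+e^{-\kappa_2s}\Big) \tag{4.12}
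$$

for almost every $s\in[1,T/4]$. Since $\mathcal R(0)\le C$, the inequality also holds on $[0,1]$ after enlarging $C$.

*Step 2 – Exponential decay.* For $0<\sigma\le\kappa_2/2$, define

$$
I:=\int_0^{T/2}e^{\sigma\min\{t,T/4\}}\,\mathcal E(t)\,dt<\infty .
$$

Multiply (4.12) by $e^{\sigma s}$ and integrate over $[0,T/4]$. Fubini's theorem gives

$$
\frac{I-\mathcal R(0)}{\sigma}\le C_*(I+1),
$$

where $C_*$ depends neither on $\sigma$ nor on $T$. Choosing also $\sigma\le1/(2C_*)$, we get $I\le2\mathcal R(0)+1\le C$. Therefore

$$
\mathcal R(s)\le Ce^{-\sigma\min\{s,T/4\}}\le Ce^{-\sigma s/2}\qquad\text{for all }s\in[0,T/2].
$$

This contains the control estimate in (4.1). The state estimate follows from Proposition 2.3-(b), and both hold with $\alpha=\sigma/(8k)$. ∎

## 5 Conclusion and perspectives

For the problems (1.1), the speed of convergence to the turnpike depends on how particles move within it. A locally uniform exponential estimate requires a positive Lyapunov exponent for every ergodic measure of every nontrivial smooth factor. Under Hypotheses (G), it holds exactly when the entropy is positive, and it is then global. Three questions remain open.

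⋄ Sufficiency is proved only under (G). The argument uses that unstable leaves are orbits of a smooth volume-preserving group action. We do not know whether Theorem 4.1 holds for geodesic flows in variable negative curvature, whose unstable foliations are generally not smooth.

⋄ Simplicity of $G$ enters through Theorem 2.4 and (4.3). For an irreducible lattice in a product of simple groups, with $B$ lying in a single factor, identity (4.3) fails although the flow may be exponentially mixing. Our results do not decide this case.

⋄ Theorem 3.2 bounds the best rate by a multiple of the entropy, but we have no matching lower bound. For the magnetic flows of Remark 4.3, it would be interesting to know whether this rate is comparable to $\sqrt{1-\beta^2}$ as $|\beta|\uparrow1$.

## Appendix

### A Proof of Proposition 2.3

*Item (a).* Set $\delta:=W_2(\nu_0,\bar\mu)+W_2(\nu_1,\bar\mu)$. The maps $\Phi_t$ with $|t|\le1$ are uniformly Lipschitz and preserve $\bar\mu$, so $W_2(\nu_0,(\Phi_{-1})_\sharp\nu_1)\le C\delta$. Let $\gamma$ be a random constant-speed minimizing geodesic whose endpoints form an optimal coupling of these two measures, and set $X(t):=\Phi_t(\gamma(t))$.

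The slip of $X$ is $D\Phi_t\,\dot\gamma$, so $\mathbb E|z|^2\le C\delta^2$. The laws of $\gamma(t)$, and hence those of $X(t)$, stay within $W_2$-distance $C\delta$ of $\bar\mu$. We conclude by (2.2) and (2.4).

*Item (b).* Choose a unit interval $J\subset[s_t,T-s_t]$ containing $t$. There is $t'\in J$ with $\|\mu(t')-\bar\mu\|_{-k}^2\le2\mathcal R(s_t)$. Since $\frac{d}{dr}\Phi_{t-r}(X(r))=D\Phi_{t-r}\,z(r)$, estimate (2.4) gives

$$
W_2\big(\mu(t),(\Phi_{t-t'})_\sharp\mu(t')\big)\le C\mathcal R(s_t)^{1/2}.
$$

By (2.2) and the invariance of $\bar\mu$, it follows that

$$
W_2(\mu(t),\bar\mu)\le C\big(\mathcal R(s_t)^{1/2}+\mathcal R(s_t)^{1/(4k)}\big).
$$

This implies the claim, because $W_2$ is bounded.

*Item (c).* Let $0\le s\le T/2-1$. On $[s,T-s]$, replace $X$ by a process that reaches $\bar\mu$ in unit time, follows $\Phi_t$ at zero cost, and reaches $\mu(T-s)$ in unit time. By minimality and item (a),

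$$
\mathcal R(s)\le C\big(W_2^2(\mu(s),\bar\mu)+W_2^2(\mu(T-s),\bar\mu)\big).
$$

In particular $\mathcal R(0)\le C$. By (2.2), we also get $\mathcal R(s)\le C(-\mathcal R'(s))^{1/(2k)}$ for almost every such $s$. Integrating this differential inequality yields $\mathcal R(s)\le C(1+s)^{-1/(2k-1)}$, and item (b) concludes the proof. ∎
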